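# Dynamic pricing with finite price sets: a short proof of the regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract**
Avramidis and den Boer (2021) consider a seller of perishable inventory who first tries finitely many prices in rotation, and then follows the dynamic program fitted to the resulting data. Their main theorem bounds the regret over $n$ selling seasons by a constant times $(n^2\log n)^{1/3}$, uniformly in the unknown purchase probabilities. We prove this theorem without a concentration inequality and without propagating errors through the dynamic program. Two observations suffice: the variance of the sampling noise is bounded by the stock available for sale, and the value of a policy is a polynomial in the purchase probabilities. The proof covers every exploration length, and shows that a slightly shorter one removes the logarithm. Two brief supplements give a smaller explicit constant and the extension to non-identical seasons.

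**Keywords** Dynamic pricing · Regret · Explore-then-commit · Markov decision process

## 1 Introduction

### 1.1 Background

When a small stock must be sold before a deadline, the best price depends on how much stock and time are left. A seller who knows the demand at each price can find it by dynamic programming. A seller who does not, but who faces the same market season after season, can spend some seasons estimating demand and then treat the estimates as correct.

Avramidis and den Boer (2021, Theorem 1) prove that this strategy has regret $O((n^2\log n)^{1/3})$ over $n$ seasons, with no assumption on how demand varies with price. Their argument has three parts. Hoeffding's inequality and a union bound control the chance that the estimation error exceeds a threshold. Two inductions carry the error through the dynamic program, one for the optimal value and one for the value of the fitted policy. Finally, the threshold is tuned so that the exponential tail balances the other terms.

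### 1.2 Overview of contributions

We keep their separation of the estimation error from its effect on revenue, and their count of the number of times each price is tried. The rest is replaced as follows.

The estimation error is bounded by a single second-moment calculation, so there is no threshold, exceptional event or tail to balance. This also settles a delicate point. Stock-outs make the sample sizes depend on the observed sales, so the fixed-sample Hoeffding inequality quoted in the original proof has to be strengthened to a maximal version. The second-moment calculation applies to such sample sizes directly.

The effect of the error is bounded by noting that the revenue gap between two policies is one of finitely many polynomials. The gap between the optimal policy and the fitted one is nonpositive at the estimate, so it is small at any nearby point. The only computation with the dynamic program is a one-line check that the fitted policy is optimal for the fitted model, a fact that the original proof uses implicitly.

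These steps prove the theorem in full (Sect. 4.1), and give regret $O(n^{2/3})$ for an exploration length of order $n^{2/3}$. For readers interested in the size of the constant, Sect. 4.2 obtains one that is at most linear in the inventory and in the season length, and is smaller than the original.

### 1.3 Related literature

The closest work is Avramidis and den Boer (2021), and we know of no other proof of their theorem. A parametric version of the model is due to den Boer and Zwart (2015). Shimizu et al. (2024) study posterior sampling over repeated seasons, and Zamir et al. (2026) obtain regret of order $\sqrt n$ in general episodic Markov decision processes. Those results concern other strategies and do not imply the bound proved here.

Our tools are classical. The variance formula in Proposition 1 is Wald's second identity. Shin et al. (2019) treat the bias and risk of adaptively sampled means in general, and Lin et al. (2026, Lemma A.6) bound the mean squared error from a lower bound on the sample size. The growing denominator in Sect. 5 is the device behind the inequality of Hájek and Rényi (1955). With one period per season, the strategy is the explore-then-commit rule for bandits, whose order $n^{2/3}$ is well known (Lattimore and Szepesvári 2020, Chapter 6).

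That the value of a policy is Lipschitz in the model is the content of the simulation lemma of Kearns and Singh (2002). Lobel and Parr (2024) give a tight version, and recall the standard passage from fixed policies to fitted ones. Proposition 2 is a qualitative form of this reasoning. Proposition 3 adapts the usual telescoping proof of that lemma (see Foster and Rakhlin 2023). None of these results is assumed below; we take for granted only the optimality principle of finite-horizon dynamic programming.

**The remainder of this paper** Sections 2 and 3 recall the model and the strategy. Section 4 contains the proof and a discussion of the constant. Section 5 treats non-identical seasons.

**Notation** We write $\|\mathbf z\|:=\max_i|z_i|$, and $\mathbb 1_{[A]}$ for the indicator of an event $A$.

## 2 Problem formulation

**Basic elements** There are $n$ seasons of $T\ge1$ periods each. Every season starts with $x\ge1$ units, and leftovers are discarded at its end. The actions $1,\dots,\kappa$ correspond to prices $0<p_1<\dots<p_\kappa=:\overline p$. Action $0$ shuts off demand and has $p_0=0$. We put $\mathcal A:=\{0,\dots,\kappa\}$ and
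$$y:=\min\{x,T\}.$$

In period $u$ the seller picks an action $A_u$ as a function of past actions and demands. Given that past, the demand $D_u$ is Bernoulli with mean $\lambda_{A_u}$. If $D_u=1$ and stock remains, one unit is sold at price $p_{A_u}$. The vector $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_\kappa)$ is an unknown element of $\boldsymbol\Lambda:=[0,1]^\kappa$. Every vector in $\boldsymbol\Lambda$ is understood to assign probability zero to action $0$.

**Optimal solution under full information** The state $(t,c)$ records the periods and units left in the season. A *policy* $\pi$ assigns an action to each state, with action $0$ when $c=0$. There are finitely many policies. Let $V^\pi(\boldsymbol\lambda)$ be the expected revenue of $\pi$ over one season, and let $V(\boldsymbol\lambda):=\max_\pi V^\pi(\boldsymbol\lambda)$.

For $\boldsymbol\mu\in\boldsymbol\Lambda$, define $W=W(\boldsymbol\mu)$ by $W_{0,c}=W_{t,0}=0$ and
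$$W_{t,c}=W_{t-1,c}+\max_{a\in\mathcal A}\mu_a\,(p_a-\Delta W_{t-1,c}),\qquad t,c\ge1,\tag{1}$$
where $\Delta W_{t,c}:=W_{t,c}-W_{t,c-1}$. The optimality principle (Puterman 1994, Chapter 4) says that, under purchase probabilities $\boldsymbol\mu$, the largest expected revenue from state $(t,c)$ is $W_{t,c}$, and any policy attaining all the maxima in (1) is optimal.

**Performance measure** The regret $\mathcal R_n(\sigma;\boldsymbol\lambda)$ of a strategy $\sigma$ is $nV(\boldsymbol\lambda)$ minus the expected revenue of $\sigma$ over the $n$ seasons.

## 3 Pricing strategy

Let $\pi(\boldsymbol\mu)$ be the policy that, in each state with $t,c\ge1$, takes the smallest maximizer of $\mu_a(p_a-\Delta W_{t-1,c})$ over $a\in\{1,\dots,\kappa\}$. Note that action $0$ is allowed in (1) but not in this choice. For an integer $1\le\tau\le n$, the strategy of Avramidis and den Boer is the following.

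STRATEGY $\sigma(\tau)$.

**Step 1 (Exploration).** In the first $\tau$ seasons, whenever stock remains, offer the price used least often so far, breaking ties by lowest index. When no stock remains, take action $0$.

**Step 2 (Estimation).** Let $N_i$ and $S_i$ be the numbers of offers and sales at price $p_i$ in Step 1. Put $\widehat\lambda_i:=S_i/N_i$, or $\widehat\lambda_i:=0$ if $N_i=0$.

**Step 3 (Exploitation).** Use $\pi(\widehat{\boldsymbol\lambda})$ in each of the other $n-\tau$ seasons.

## 4 Performance analysis

### 4.1 Upper bound

**Theorem 1** (Avramidis and den Boer 2021) *Suppose that $\underline c\le\tau_n/(n^2\log n)^{1/3}\le\overline c$ for all $n\ge2$, where $\underline c$ and $\overline c$ are positive constants. Then for some finite $K_1$ and every $n\ge2$,*
$$\sup_{\boldsymbol\lambda\in\boldsymbol\Lambda}\mathcal R_n(\sigma(\tau_n);\boldsymbol\lambda)\le K_1(n^2\log n)^{1/3}.$$

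The theorem follows by substituting Proposition 1 into Proposition 2.

**Proposition 1** (Estimation error) *Under $\sigma(\tau)$, for every $\boldsymbol\lambda\in\boldsymbol\Lambda$,*
$$\mathbb E\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda\|\le\frac{2\kappa}{\sqrt B},\qquad\text{where }B:=y\tau.\tag{2}$$

**Proof of Proposition 1** Each exploration season contains at least $y$ offers and at most $y$ sales. Since the prices are used in rotation,
$$N_i\ge m:=\lfloor B/\kappa\rfloor\quad\text{for all }i,\qquad\text{and}\qquad\sum_iS_i\le B.$$
Put
$$M_i:=N_i(\widehat\lambda_i-\lambda_i)=\sum_{u=1}^{\tau T}\mathbb 1_{[A_u=i]}(D_u-\lambda_i).$$
Each summand has mean zero given the past, so the cross terms in $\mathbb EM_i^2$ vanish, and
$$\mathbb EM_i^2=\lambda_i(1-\lambda_i)\,\mathbb EN_i\le\lambda_i\,\mathbb EN_i=\mathbb ES_i.$$
By the Cauchy–Schwarz inequality,
$$m\,\mathbb E\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda\|\le\mathbb E\max_i|M_i|\le\Big(\sum_i\mathbb EM_i^2\Big)^{1/2}\le\sqrt B.$$
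Adding the trivial bound $\mathbb E\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda\|\le1\le\sqrt B$ and dividing by $m+1\ge B/\kappa$ gives (2). □

**Proposition 2** (Effect of estimation error) *There is a finite $L$, depending only on $x$, $T$ and the price set, such that*
$$V(\boldsymbol\lambda)-V^{\pi(\boldsymbol\mu)}(\boldsymbol\lambda)\le L\|\boldsymbol\mu-\boldsymbol\lambda\|\qquad\text{for all }\boldsymbol\lambda,\boldsymbol\mu\in\boldsymbol\Lambda.\tag{3}$$

**Proof of Proposition 2** We first check that $\pi(\boldsymbol\mu)$ loses nothing under $\boldsymbol\mu$ by avoiding action $0$. The maximum in (1) is nonnegative, so $W_{t,c-1}\ge W_{t-1,c-1}$. By induction from $\Delta W_{0,c}=0$,
$$\Delta W_{t,c}\le\Delta W_{t-1,c}+\max_{a\in\mathcal A}\mu_a\,(\overline p-\Delta W_{t-1,c})\le\overline p.\tag{4}$$
Thus action $\kappa$ is always at least as good as action $0$ in (1), and $\pi(\boldsymbol\mu)$ is optimal under $\boldsymbol\mu$. This holds for every $\boldsymbol\mu\in\boldsymbol\Lambda$.

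Under a fixed policy $\pi$, the probability of a demand sequence is a product of factors $\lambda_a$ and $1-\lambda_a$, so $V^\pi$ is a polynomial. The finitely many polynomials $V^\pi-V^{\pi'}$ have a common Lipschitz constant $L$ on the cube $\boldsymbol\Lambda$. One of them is $g:=V^{\pi(\boldsymbol\lambda)}-V^{\pi(\boldsymbol\mu)}$, with both policies held fixed. The left side of (3) is $g(\boldsymbol\lambda)$, while $g(\boldsymbol\mu)\le0$. Hence $g(\boldsymbol\lambda)\le L\|\boldsymbol\mu-\boldsymbol\lambda\|$. □

**Proof of Theorem 1** An exploration season loses at most $V(\boldsymbol\lambda)\le\overline py$. Given the exploration data, each later season loses $V(\boldsymbol\lambda)-V^{\pi(\widehat{\boldsymbol\lambda})}(\boldsymbol\lambda)$ in expectation. By the two propositions, for every $\boldsymbol\lambda$ and $\tau$,
$$\mathcal R_n(\sigma(\tau);\boldsymbol\lambda)\le\overline p\,y\tau+\frac{2\kappa Ln}{\sqrt{y\tau}}.\tag{5}$$
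Since $n/\sqrt{\tau_n}\le(n^2\log n)^{1/3}/\sqrt{\underline c\log n}$, the theorem holds with
$$K_1:=\overline p\,y\,\overline c+\frac{2\kappa L}{\sqrt{y\,\underline c\log2}}.\qquad\square$$

**Remark 1** Taking $\tau=\lceil n^{2/3}\rceil$ in (5) gives regret $O(n^{2/3})$, again uniformly over $\boldsymbol\Lambda$.

### 4.2 Strength of bound

The proof of Theorem 1 is complete. Avramidis and den Boer also observe that their constant grows at most linearly in each of $x$ and $T$; they obtain (3) with $L=4\overline pT$. To recover this information, replace the polynomial argument by the following one.

**Proposition 3** (Explicit constant) *Inequality (3) holds with $L=2\overline pT$.*

**Proof of Proposition 3** Let $W=W(\boldsymbol\mu)$ and $\epsilon:=\|\boldsymbol\mu-\boldsymbol\lambda\|$. An extra unit can always be left unsold, so $\Delta W_{t,c}\ge0$. Together with (4), this gives $|p_a-\Delta W_{t,c}|\le\overline p$.

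Run a policy for one season under $\boldsymbol\lambda$, and follow the revenue so far plus the value of $W$ at the current state. This sum starts at $W_{T,x}$, ends at the season's revenue, and is constant after a stock-out. By (1), its expected change under action $a$ in a state with $t,c\ge1$ is
$$\lambda_a(p_a-\Delta W_{t-1,c})-\max_{b\in\mathcal A}\mu_b(p_b-\Delta W_{t-1,c}).$$
This is at most $\overline p\epsilon$ for every action. It is at least $-\overline p\epsilon$ for the action of $\pi(\boldsymbol\mu)$, which attains the maximum by (4). Summing over the season gives
$$V(\boldsymbol\lambda)-\overline pT\epsilon\le W_{T,x}\le V^{\pi(\boldsymbol\mu)}(\boldsymbol\lambda)+\overline pT\epsilon.\qquad\square$$

With $z:=1/(y\underline c)$, Theorem 1 therefore holds with
$$K_1=\overline p\,y\,\overline c+4\kappa\overline pT\sqrt{z/\log2}.$$
The constant in the original proof exceeds $\overline py\overline c+8\kappa\overline pTe^{z/6}$. Since $2e^{z/6}\ge2(1+z/6)\ge4\sqrt{z/6}>\sqrt{z/\log2}$, the present constant is smaller for all values of the parameters.

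## 5 Extension

Now let season $s$ have length $T_s\le\overline T$ and initial inventory $x_s\le\overline x$, both positive integers, with the prices and $\boldsymbol\lambda$ common to all seasons. Regret is measured against the sum of the seasons' optimal values. Avramidis and den Boer (2021, Theorem 2 and Corollary 1) treat two strategies, both of which explore as in Step 1. Strategy $\sigma''(\tau)$ then keeps its estimate fixed. Strategy $\sigma'(\tau)$ recomputes the estimate from all past data before each exploitation season.

**Theorem 2** *Let $B:=\sum_{s=1}^{\tau}\min\{x_s,T_s\}$. For every $\boldsymbol\lambda\in\boldsymbol\Lambda$, each of $\sigma'(\tau)$ and $\sigma''(\tau)$ has regret at most*
$$\overline pB+\frac{4\kappa\overline p\,\overline Tn}{\sqrt B}.$$
*Since $\tau\le B\le\overline x\tau$, the conclusion of Theorem 1 holds for both strategies.*

**Proof of Theorem 2** Exploration loses at most $\overline pB$. Proposition 3 applies to each later season, conditionally on the past. It therefore suffices to prove (2), with the present $B$, for the estimate based on the first $v$ periods, where $v$ is any fixed time at or after the end of exploration.

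Let $N_i(u)$ and $M_i(u)$ be the sums $N_i$ and $M_i$ taken over the first $u$ periods. As before, $N_i(v)\ge m:=\lfloor B/\kappa\rfloor$. If $m=0$, the right side of (2) exceeds one, so assume $m\ge1$. Put $Y_u:=M_i(u)/(m+N_i(u))$. The denominator is nondecreasing and is known before $D_u$ is observed, so
$$\mathbb EY_u^2\le\mathbb EY_{u-1}^2+\mathbb E\,\frac{\mathbb 1_{[A_u=i]}\,\lambda_i(1-\lambda_i)}{(m+N_i(u))^2}.$$
Summing over $u\le v$ gives $\mathbb EY_v^2\le\frac14\sum_{k\ge1}(m+k)^{-2}\le1/(4m)$. Because $N_i(v)\ge m$, we have $|\widehat\lambda_i-\lambda_i|\le2|Y_v|$. Summing over $i$ and using $2m\ge m+1\ge B/\kappa$,
$$\mathbb E\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda\|^2\le\kappa/m\le2\kappa^2/B,$$
which implies (2). □
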